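\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ceq}{\coloneqq}
\newcommand{\gft}{\mathrm{g}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\aff}{\Pi_{\mathrm{aff}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Contextual Brokerage with Biased Traders: Arbitrary Asset Values under Known Noise, Linear Values under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

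\begin{document}
\maketitle

\begin{abstract}
In contextual brokerage, a broker posts one price to two traders and learns only whether each would buy or sell.
Existing guarantees assume that both valuations are centered at a linear or Lipschitz function of the context.
We study assets with a hidden inherent value, and traders whose unknown biases are linear in a $d$-dimensional context and whose independent noises have densities bounded by $L$.
Our main result is that, if the noise laws are fixed and known, the inherent values need no model at all and can be an arbitrary sequence.
For $L$ above a constant and long horizons $T$, the minimax regret against affine pricing policies is then $(Ld)^{1/4}T^{3/4}$ up to logarithmic factors, and we also find the rate for every integer order of smoothness of the noise.
If instead the inherent value is linear in the context, the noise is unknown and time-varying, and the mean valuations differ by at most a known $\Delta\le 1/L$, the corresponding rate is $\sqrt{LdT}+d^{1/3}(L\Delta T)^{2/3}$.
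With arbitrary values and unknown noise, the regret is linear.
With arbitrary values and known noise, but fixed seller and buyer roles, no rate $T^{1-\theta}$ with $\theta>0$ holds uniformly over the noise laws.
\end{abstract}

\section{Introduction}

In online brokerage \cite{bolic}, a broker repeatedly offers a price to two traders, each of whom buys below their valuation and sells above it.
Bachoc, Cesari, and Colomboni \cite{source} introduced the contextual version of this model of over-the-counter trade.
They proved that, when both valuations are zero-mean perturbations of a market value that is linear in the context, the best price is that market value.
Pricing then reduces to regression.

This reduction needs the context to explain everything that the two traders agree on.
A broker's features rarely do, and the error can cost all of the gain from trade.
Suppose that an asset is worth $1/4$ or $3/4$ with equal probability, for a reason that the broker cannot see, and that the traders perturb this value by at most $1/8$.
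Regression converges to the price $1/2$, at which no trade ever happens.
The reduction also needs the traders to be unbiased.
The conclusions of \cite{source} leave open the case of assets with an inherent value from which traders deviate systematically.

There is reason to expect a negative answer.
A hidden value makes the valuations correlated or nonstationary, and in bilateral trade either feature can force linear regret on a learner who posts one price and sees two bits \cite{mor,smoothed}.
We show that brokerage remains learnable if the broker has either one of two things: the laws of the traders' noise, or a linear model of the value.
In both cases we find the optimal long-horizon regret, up to logarithms, in all the parameters.

\subsection{Setting}

We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $[x]_a^b\ceq(x\vee a)\wedge b$.
The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend at most on the integer $s$ introduced below.

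\paragraph{Online protocol.}
The protocol is that of \cite{source}. Let $T\ge2$. At each time $t\in[T]$:
\begin{itemize}
\item[$\circ$] Two traders hold private valuations $V_t,W_t\in[0,1]$.
\item[$\circ$] The broker sees a context $c_t\in[0,1]^d$ and posts a single price $P_t\in[0,1]$.
\item[$\circ$] The broker sees the bits $X_t\ceq\I\{V_t<P_t\}$ and $Y_t\ceq\I\{W_t<P_t\}$.
\item[$\circ$] The asset changes hands if $P_t$ lies between the two valuations.
\end{itemize}

\paragraph{Inherent value.}
Throughout the paper,
\[
V_t=v_t+\xi_t,\qquad W_t=w_t+\zeta_t,\qquad v_t\ceq m_t+c_t^\top\alpha,\qquad w_t\ceq m_t+c_t^\top\beta .
\]
The number $m_t$ is the hidden \emph{inherent value}, and the unknown vectors $\alpha,\beta\in[-1,1]^d$ are the \emph{biases}.
The variables $\xi_1,\zeta_1,\xi_2,\zeta_2,\dots$ are independent and zero-mean, with densities bounded by a known $L\ge1$.
We consider two alternative assumptions.

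\begin{assumption}[Known noise]\label{a:noise}
All the $\xi_t$ have one law, all the $\zeta_t$ have one law, and the broker knows these two laws.
The values $m_t$ are arbitrary, subject only to $V_t,W_t\in[0,1]$.
\end{assumption}

For an integer $s\ge0$, we call the noise \emph{$(s,L)$-smooth} if the two densities, as functions on $\R$, have weak derivatives of orders $0,\dots,s$ bounded by $L$.
The case $s=0$ adds no restriction.

\begin{assumption}[Linear values]\label{a:linear}
There are an unknown $\phi\in[0,1]^d$ and a known $\Delta\in[0,1]$ such that $m_t=c_t^\top\phi$ and $|w_t-v_t|\le\Delta$ for all $t$.
The noise laws are unknown and may change at every round.
\end{assumption}

The bounded-density model of \cite{source} is Assumption~\ref{a:linear} with $\alpha=\beta=0$.

\paragraph{Contexts.}
The contexts, the inherent values, and the noise laws are fixed in advance by an adversary who knows the algorithm.
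By conditioning, our upper bounds also cover random contexts and values that are independent of the noise.
By averaging, a lower bound for random values implies the same bound for some deterministic sequence.

\paragraph{Gain from trade and regret.}
The gain from trade is $\gft(p,v,w)\ceq|v-w|\,\I\{v\wedge w\le p\le v\vee w\}$.
The regret against a class $\Pi$ of policies $\pi\colon[0,1]^d\to[0,1]$ is
\[
R_T(\Pi)\ceq\sup_{\pi\in\Pi}\E\Bigl[\sum_{t=1}^T\bigl(\gft(\pi(c_t),V_t,W_t)-\gft(P_t,V_t,W_t)\bigr)\Bigr].
\]
Some restriction on $\Pi$ is needed, because on distinct contexts an unrestricted policy can encode the whole sequence $(m_t)$.
Our upper bounds hold for every finite class, and for the affine class
\[
\aff\ceq\bigl\{c\mapsto[\theta_0+c^\top\theta]_0^1 : (\theta_0,\theta)\in[-1,1]^{d+1}\bigr\}.
\]
This class loses nothing when the traders are unbiased, the noise is stationary, and $m_t$ equals $c_t^\top\phi$ plus an i.i.d.\ zero-mean shock.
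The expected gain is then a fixed function of $p-c_t^\top\phi$, so $R_T(\aff)$ is the regret against all functions of the context, as in \cite{source}.

\subsection{Challenges and contributions}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|l|}\hline
\textbf{Inherent value}&\textbf{Noise}&\textbf{Minimax regret}&\textbf{Range of the lower bound}\\\hline
arbitrary&known&$(Ld)^{1/4}T^{3/4}$&$L\ge L_0$, $T\ge dL^6$\\\hline
arbitrary&known, $(s,L)$-smooth&$(L\,d^{s+1}T^{2s+3})^{\frac1{3s+4}}$&$L\ge L_s$, $T\ge dL^6$\\\hline
linear&unknown&$\sqrt{LdT}+d^{1/3}(L\Delta T)^{2/3}$&$L\ge3$, $L\Delta\le 1$, $T\ge CdL^3$\\\hline
arbitrary&unknown&$T$&$L\ge100$\\\hline
\end{tabular}
\caption{Regret against $\aff$, up to logarithmic factors. The constant $L_s$ depends only on $s$, and $C$ is numerical.}
\label{tab}
\end{table}

Table~\ref{tab} lists the rates that we prove.
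\begin{enumerate}
\item Our main result is the minimax regret for arbitrary inherent values and known noise (Theorems~\ref{t:main} and~\ref{t:main-lower}).
The expected gain contains the product of $m_t$ and the probability that a trader sells.
One price lets the broker estimate either factor, but gives no evident estimate of their product, and $m_t$ may never recur.
Recovering the distribution of the $m_t$ would be a deconvolution problem, which is severely ill-posed for smooth noise.
We instead estimate the gain of \emph{every} price from a single round, with a variance bound that does not depend on the noise laws.
The lower bound hides the better price in a narrow correlation peak between the noise and the values, which leaves almost no trace in the feedback at any good price.

\item Stationary noise laws need not be known if one asset, of constant unknown value, is traded during the first $T^{9/11}$ rounds.
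The regret is then of order at most $T^{9/11}$, up to logarithms (Corollary~\ref{c:reference}).

\item For linear values and unknown time-varying noise, we determine the cost of biases of size $\Delta\le1/L$ (Theorems~\ref{t:bias} and~\ref{t:bias-lower}).
The rate of \cite{source} survives until $\Delta$ is of order $(d/(LT))^{1/4}$, and a $T^{2/3}$ regime begins there.

\item The main result has two limits.
If the values are arbitrary and the two noise laws are stationary but unknown, the regret is linear (Theorem~\ref{t:unknown}).
If the laws are known but the traders have fixed roles, the minimax regret is $T^{1-o(1)}$ (Theorem~\ref{t:roles}).
So the traders' freedom to take either side is what makes a polynomial rate possible.
\end{enumerate}

\subsection{Related Works}

Boli\'c, Cesari, and Colomboni \cite{bolic} introduced online brokerage with i.i.d.\ valuations.
The closest work to ours is \cite{source}, which proves two-bit regret bounds $O(\sqrt{LdT\ln T})$ and $\Omega(\sqrt{LdT})$ for unbiased traders and linear market values.
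For Lipschitz market values the two-bit rate is $T^{(d+2)/(d+4)}$ \cite{nonparametric}.
Zhao \cite{zhao} treats heavy-tailed noise under full feedback.
From \cite{bolic,source} we take the use of uniform prices to estimate means, and lower bounds in which only bad prices are informative, repeated over $d$ blocks.

For bilateral trade with fixed roles, one price and two bits give regret $T^{2/3}$ when the valuations are i.i.d., mutually independent, and of bounded density.
The regret is linear without mutual independence \cite{mor} or without stationarity \cite{smoothed}.
The positive results for correlated or adversarial valuations change the mechanism.
They post two prices \cite{smoothed}, or also subsidize some trades under global budget balance \cite{gbb,perturbed}.
Our Algorithm~\ref{alg:main} has the same outer structure as Blind-Exp3 in \cite{smoothed}, whose regret is also of order $T^{3/4}$, but the estimator used there needs the second price.
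In contextual bilateral trade \cite{gaucher,cosson,coccia}, valuations are functions of the context, possibly with independent noise.
To our knowledge, no sublinear regret bound was known for a single price and two bits when noisy valuations share an arbitrary hidden component.

A known noise law is a common assumption in contextual pricing \cite{cohen,javanmard}, where it is used together with a linear model.
Our algorithms use exponential weights over policies \cite{auer} and smoothing of continuous actions \cite{smoothing}.
Lemma~\ref{l:kernel} is an integrated identity of Stein's type \cite{stein}.
The role of the logarithmic derivative of the characteristic function in such identities is known: see \cite{averkamp} for infinitely divisible laws and \cite{raphan} for additive noise in general.

\section{Structural and Technical Results}\label{s:structural}

For a bounded zero-mean variable $\xi$ with distribution function $F$, define
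\[
S_\xi(y)\ceq-\E\bigl[\xi\,\I\{\xi\le y\}\bigr]=-yF(y)+\int_{-\infty}^yF(x)\dif x .
\]
This function is nonnegative, nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and zero outside the convex hull of the support of $\xi$.
Our first lemma extends the formula behind \cite[Lemma~2.1]{source} to unequal means.

\begin{lemma}\label{l:structure}
Let $V=v+\xi$ and $W=w+\zeta$ be independent and bounded, with means $v,w$, densities $f_V,f_W$, and distribution functions $F_V,F_W$.
For every $p\in\R$, the expected gain $r(p)\ceq\E[\gft(p,V,W)]$ satisfies
\begin{align}
r(p)&=\int_{-\infty}^p\bigl((w-x)f_V(x)+(v-x)f_W(x)\bigr)\dif x\label{e:derivative}\\
&=S_\xi(p-v)+S_\zeta(p-w)+(w-v)\bigl(F_V(p)-F_W(p)\bigr).\label{e:split}
\end{align}
\end{lemma}

\begin{proof}
Almost surely, $\gft(p,V,W)=(W-V)(\I\{V\le p\}-\I\{W\le p\})$.
By independence, $r(p)=\E[(w-V)\I\{V\le p\}]+\E[(v-W)\I\{W\le p\}]$, and both formulas follow.
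\end{proof}

Write $r_t(p)\ceq\E[\gft(p,V_t,W_t)]$.
By \eqref{e:derivative}, $r_t$ is $2L$-Lipschitz.
Rounding the coefficients of an affine policy to a grid of step $1/((d+1)LT)$ therefore costs at most $2$ in total.
For $d\le T$, we may thus replace $\aff$ by a class of size $N$ with $\ln N\lesssim d\ln(LT)$.
For $d>T$ our upper bounds are trivial.

The next lemma expresses a smoothed $S_\xi$ as a linear functional of $F$, with one formula valid for all the relevant translations.
It is what lets the broker ignore $m_t$.
Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,s$.
Put $\chi_h\ceq h^{-1}\chi(\cdot/h)$ and $K_h\ceq h^{-1/2}\ln(e/h)$.

\begin{lemma}\label{l:kernel}
Let $\xi$ be any zero-mean $[-1,1]$-valued variable, with distribution function $F$, and let $h\in(0,1]$.
There are $\kappa\in\R$ and a function $k$ supported in $[-2,2]$ such that $|\kappa|+\|k\|_2\lesssim K_h$ and
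\[
(S_\xi*\chi_h)(y)=\kappa+(k*F)(y)\qquad\text{for all }y\in[-1,1].
\]
\end{lemma}

Formally, the Fourier transform of $k$ is a multiple of $\widehat{\chi_h}A'/A$, where $A$ is the characteristic function of $\xi$.
The function $A$ may be tiny or zero, but $A'/A$ is a sum over its complex zeros, and Jensen's formula limits how closely these can cluster.
The proof is in Appendix~\ref{s:proof-kernel}.

We end with two standard tools. The first is proved in Appendix~\ref{s:proof-regression}.

\begin{lemma}\label{l:regression}
Suppose that each round is an exploration round with probability $\gamma$, independently of the past.
Suppose that such a round reveals a label in $[-1,1]$ with conditional mean $c_t^\top\theta$, where $\theta\in[-2,2]^d$.
Then there are forecasts $\hat y_t$, computed from $c_t$ and the past, with $\sum_{t=1}^T\E[(\hat y_t-c_t^\top\theta)^2]\lesssim(d\ln T)/\gamma$.
\end{lemma}

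When $P_t$ is uniform on $[0,1]$, the labels $1-X_t$, $1-Y_t$, and $X_t-Y_t$ have means $v_t$, $w_t$, and $w_t-v_t=c_t^\top(\beta-\alpha)$.
The last of these is linear in the context whatever $m_t$ is.

The second tool is the bound for exponential weights \cite{auer,plg}, which follows from $e^x\le1+x+x^2$ for $x\le1$.
If $|\Pi|=N$, $\eta>0$, $\eta g_t(\pi)\le1$, and $q_t(\pi)\propto\exp(\eta\sum_{u<t}g_u(\pi))$, then for every $\pi^\star\in\Pi$,
\begin{equation}\label{e:hedge}
\sum_{t=1}^T\Bigl(g_t(\pi^\star)-\sum_\pi q_t(\pi)g_t(\pi)\Bigr)\le\frac{\ln N}\eta+\eta\sum_{t=1}^T\sum_\pi q_t(\pi)g_t(\pi)^2 .
\end{equation}

\section{Learning with Arbitrary Inherent Values}

Algorithm~\ref{alg:main} occasionally posts a uniform price.
It turns the two answers into an estimate of the whole function $r_t$, treating the three terms of \eqref{e:split} separately.
It never estimates $m_t$.

\begin{algorithm}[h]
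\caption{}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a finite class $\Pi$, two noise laws, and $\gamma,h\in(0,1]$. Set $\eta\ceq\gamma^2/K_h^2$
\STATE Take $(k_1,\kappa_1)$ and $(k_2,\kappa_2)$ from Lemma~\ref{l:kernel} for the two laws. Set $B(p)\ceq\kappa_1+\kappa_2+\int_1^\infty(k_1+k_2)(p-x)\dif x$
\FOR{$t=1,\dots,T$}
\STATE Observe $c_t$. Let $\hat\Delta_t$ be the forecast of $w_t-v_t$ from Lemma~\ref{l:regression}, clipped to $[-1,1]$
\STATE Let $q_t(\pi)\propto\exp\bigl(\eta\sum_{u<t}\hat r_u(\pi(c_u))\bigr)$
\STATE With probability $1-\gamma$: draw $\pi\sim q_t$, post $\pi(c_t)$, and set $\hat r_t\ceq0$
\STATE Otherwise: post a uniform $P_t\in[0,1]$, give the label $X_t-Y_t$ to the forecaster, and set
\begin{align*}
Z_t(p)&\ceq B(p)+k_1(p-P_t)X_t+k_2(p-P_t)Y_t+\hat\Delta_t\,\chi_h(p-P_t)(X_t-Y_t),\\
\hat r_t(p)&\ceq\bigl[Z_t(p)/\gamma\bigr]_{-1/\eta}^{1/\eta}
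\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Suppose that Assumption~\ref{a:noise} holds with $(s,L)$-smooth noise.
Let $|\Pi|=N$ and $D\ceq(\ln N+d\ln T)\ln^2(LT)$.
With $\gamma$ and $h$ tuned as functions of $s,L,D,T$, Algorithm~\ref{alg:main} satisfies
\[
R_T(\Pi)\lesssim\bigl(L\,D^{s+1}\,T^{2s+3}\bigr)^{\frac1{3s+4}} .
\]
In particular, with no smoothness beyond the density bound, $R_T(\aff)\lesssim(Ld)^{1/4}\bigl(T\ln(LT)\bigr)^{3/4}$.
\end{theorem}

\begin{proof}
For later use, we let the algorithm run with any two zero-mean laws on $[-1,1]$ whose distribution functions are within $\delta$ of the true ones in $L^2(\R)$.
Under Assumption~\ref{a:noise}, $\delta=0$.

Fix $t$ and $p\in[0,1]$.
Let $\E_t$ denote expectation given the past, and $\E_t'$ expectation given also that $t$ is an exploration round.
Since $P_t$ is then uniform and $|B(p)|,\|k_1\|_2,\|k_2\|_2,\|\chi_h\|_2\lesssim K_h$, we have $\E_t'[Z_t(p)^2]\lesssim K_h^2$.
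Hence
\begin{equation}\label{e:variance}
\E_t[\hat r_t(p)^2]\lesssim K_h^2/\gamma .
\end{equation}

We now compute the mean.
Let $F$ be the distribution function of $\xi=\xi_t$, and let $\tilde F,\tilde S$ correspond to the first law given to the algorithm.
As $F(x-v_t)$ equals $0$ for $x<0$ and $1$ for $x>1$,
\begin{align*}
\kappa_1+\int_1^\infty k_1(p-x)\dif x+\E_t'[k_1(p-P_t)X_t]
&=\kappa_1+(k_1*F)(p-v_t)\\
&=\bigl(\tilde S*\chi_h+k_1*(F-\tilde F)\bigr)(p-v_t).
\end{align*}
The last step is Lemma~\ref{l:kernel}, which applies because $p-v_t\in[-1,1]$.
The definition of $S_\xi$ gives $\|\tilde S-S_\xi\|_2\le3\delta$.
By Cauchy--Schwarz, the display therefore equals $(S_\xi*\chi_h)(p-v_t)+O(K_h\delta)$.
The same holds for the second trader.
Moreover, $\E_t'[\chi_h(p-P_t)(X_t-Y_t)]=(\chi_h*(F_{V_t}-F_{W_t}))(p)$, which is at most $\|\chi\|_1$ in absolute value.
Comparing with \eqref{e:split},
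\[
\bigl|\E_t'[Z_t(p)]-(r_t*\chi_h)(p)\bigr|\lesssim K_h\delta+|\hat\Delta_t-(w_t-v_t)| .
\]
By \eqref{e:derivative}, $\|r_t^{(s+1)}\|_\infty\le2(s+1)L$, so Taylor's formula gives $\|r_t*\chi_h-r_t\|_\infty\lesssim Lh^{s+1}$.
Clipping at $\pm1/\eta$ moves a number $x$ by at most $\eta x^2$, so it adds a bias $O(\eta K_h^2/\gamma)=O(\gamma)$.
Altogether,
\begin{equation}\label{e:bias}
\bigl|\E_t[\hat r_t(p)]-r_t(p)\bigr|\lesssim\gamma+Lh^{s+1}+K_h\delta+|\hat\Delta_t-(w_t-v_t)| .
\end{equation}
By Lemma~\ref{l:regression} and Cauchy--Schwarz, the expected sum of the last term over all rounds is at most a constant times $\sqrt{Td\ln T/\gamma}\le\gamma T+(d\ln T)/\gamma^2$.

Apply \eqref{e:hedge} to $g_t(\pi)=\hat r_t(\pi(c_t))$, take expectations, and use \eqref{e:variance} and \eqref{e:bias}.
Exploration costs at most $\gamma T$, so
\begin{equation}\label{e:master}
R_T(\Pi)\lesssim\bigl(\gamma+Lh^{s+1}+K_h\delta\bigr)T+\frac{K_h^2(\ln N+d\ln T)}{\gamma^2}.
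\end{equation}
Finally, let $\delta=0$, $\gamma\ceq1\wedge(L(D/T)^{s+1})^{1/(3s+4)}$, and $h\ceq(\gamma/L)^{1/(s+1)}$.
If $\gamma=1$, the claim follows from $R_T(\Pi)\le T$.
Otherwise $\ln(e/h)\lesssim\ln(LT)$, and the last term of \eqref{e:master} is at most a constant times $D/(h\gamma^2)=\gamma T$.
Thus $R_T(\Pi)\lesssim\gamma T$, as claimed.
\end{proof}

Because \eqref{e:master} tolerates errors in the noise laws, the broker can learn them on one frequently traded asset and then use them for all the others.

\begin{corollary}\label{c:reference}
Suppose that the two noise laws are fixed but unknown, that $(c_t,m_t)$ is constant for $t\le n$, and that it is arbitrary afterwards.
Let $|\Pi|=N$, and let $\widetilde O$ hide factors polynomial in $L,d,\ln N,\ln T$.
If $n=\lceil T^{9/11}\rceil$, regret $\widetilde O(T^{9/11})$ is achievable with two-bit feedback.
If $n=\lceil T^{3/4}\rceil$ and the valuations are revealed in the first $n$ rounds, regret $\widetilde O(T^{3/4})$ is achievable.
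\end{corollary}

\begin{proof}
Suppose that we have a distribution function on $[0,1]$ at $L^2$ distance $\delta_0$ from $F_{V_1}$.
Its mean is within $\delta_0$ of $v_1$, and a shift by $x$ moves $F_{V_1}$ by at most $\sqrt L|x|$ in $L^2$.
Centering our estimate thus gives a zero-mean law on $[-1,1]$ with error at most $(1+\sqrt L)\delta_0$.
The same applies to $W_1$.

With revealed valuations, the empirical distribution function has $\E[\delta_0]\le n^{-1/2}$.
With two bits, let $J\ceq\lceil n^{1/3}\rceil$ and post each of $0,1/J,\dots,1-1/J$ for $\lfloor n/J\rfloor$ rounds.
Project the observed frequencies onto the nondecreasing vectors in $[0,1]^J$.
The resulting step function has $\E[\delta_0]\lesssim\sqrt{J/n}+L/J\lesssim Ln^{-1/3}$.

Condition on the first $n$ rounds and use \eqref{e:master} on the others, with $s=0$ and $h=\gamma$.
The regret is $\widetilde O(n+\gamma T+\gamma^{-3}+\gamma^{-1/2}\E[\delta]\,T)$.
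Take $\gamma=T^{-2/11}$ with two bits and $\gamma=T^{-1/4}$ with revealed valuations.
\end{proof}

The exponents of $L$, $d$, and $T$ in Theorem~\ref{t:main} are all optimal.

\begin{theorem}\label{t:main-lower}
For each integer $s\ge0$ there is a constant $L_s$ with the following property.
If $L\ge L_s$ and $T\ge dL^6$, there are contexts and $(s,L)$-smooth noise laws such that every algorithm, even one that knows both, suffers
\[
R_T(\aff)\gtrsim\bigl(L\,d^{s+1}\,T^{2s+3}\bigr)^{\frac1{3s+4}}
\]
on some sequence of inherent values, with $\alpha=\beta=0$.
\end{theorem}

The proof, in Appendix~\ref{s:proof-main-lower}, puts the same rapid oscillation in the noise, extended evenly, and in the law of the values, extended oddly.
Near the best prices, the two correlation peaks cancel in the feedback and add up in the gain.
The rest of the signal is spread thinly over bad prices.
Placing the oscillations on a set with distinct pairwise sums gives the dependence on $L$.

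\section{Linear Values and Unknown Noise}

We now return to the adversarial noise of \cite{source}, with biased traders.
By \eqref{e:derivative}, there is always a best price between $v_t$ and $w_t$, but its location now depends on the noise.
Algorithm~\ref{alg:bias} locates this interval by regression and solves a bandit problem inside it.

\begin{algorithm}[h]
\caption{}\label{alg:bias}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a finite class $\Pi$ and $\gamma\in(0,1/4]$. Set $J\ceq\lceil L/\gamma\rceil$. Set $\eta\ceq\gamma^2/(4L\Delta^2)$ if $L\Delta>\gamma$, else $\eta\ceq0$
\FOR{$t=1,\dots,T$}
\STATE Observe $c_t$. Forecast $(v_t,w_t)$ by Lemma~\ref{l:regression} and project onto $\{(v,w)\in[0,1]^2:|v-w|\le\Delta\}$ to get $(\hat v_t,\hat w_t)$
\STATE Let $x_0,\dots,x_J$ run from $\hat v_t\wedge\hat w_t$ to $\hat v_t\vee\hat w_t$ in equal steps $\ell_t$. Let $j_t(\pi)$ index a point closest to $\pi(c_t)$
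\STATE Let $q_t(\pi)\propto\exp\bigl(\eta\sum_{u<t}\hat r_u(j_u(\pi))\bigr)$ and $Q_t(i)\ceq(1-2\gamma)\sum_{\pi:j_t(\pi)=i}q_t(\pi)+\gamma/(J+1)$
\STATE With probability $\gamma$: post a uniform $P_t\in[0,1]$, give $1-X_t$ and $1-Y_t$ to the forecasters, and set $\hat r_t\ceq0$
\STATE With probability $Q_t(i)$, for $i=0,\dots,J$: post $x_i$ and set, for every $j$,
\[
\hat r_t(j)\ceq\frac{\I\{i=j\}\bigl((\hat w_t-x_i)X_t+(\hat v_t-x_i)Y_t-2\Delta\bigr)+\I\{i<j\}\,\ell_t(X_t+Y_t)}{Q_t(i)}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:bias}
Under Assumption~\ref{a:linear}, for $|\Pi|=N$ and a suitable $\gamma$, Algorithm~\ref{alg:bias} satisfies
\[
R_T(\Pi)\lesssim\sqrt{LdT\ln T}+(\ln N+d\ln T)^{1/3}(L\Delta T)^{2/3}.
\]
\end{theorem}

For $\Delta=0$ the bound does not depend on $\Pi$, and we recover \cite[Theorem~3.1]{source} up to a constant.
The proof is in Appendix~\ref{s:proof-bias}.

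\begin{theorem}\label{t:bias-lower}
There is a numerical constant $C$ with the following property.
If $L\ge3$, $0\le\Delta\le1/L$, and $T\ge CdL^3$, every algorithm suffers $R_T(\aff)\gtrsim\sqrt{LdT}+d^{1/3}(L\Delta T)^{2/3}$ on some instance satisfying Assumption~\ref{a:linear}.
\end{theorem}

The second term arises because the gain can be flat between the two means.
An error $\delta$ in the means then costs about $L\delta(\Delta+\delta)$ per round, instead of $L\delta^2$.
The proof is in Appendix~\ref{s:proof-bias-lower}.

\section{Beyond Known Noise and Flexible Roles}

We first show that the broker cannot do without both the linear model and information about the noise.
The feedback does not reveal which part of a valuation the traders share.

\begin{theorem}\label{t:unknown}
There are two instances with a constant context, unbiased traders, i.i.d.\ inherent values, and stationary noise with densities bounded by $100$, such that every algorithm has regret $\gtrsim T$ against constant prices on one of them.
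\end{theorem}

\begin{proof}
We work on $[-50,50]$ and rescale by $x\mapsto\frac12+\frac x{100}$ at the end.
Let $A_1$ be uniform on $[-1,1]$, and let $A_2$ be independent of it with density $2(2-x)/9$ on $[-1,2]$.
Both have mean zero.
In instance $i\in\{1,2\}$, the noise $\xi$ has the law of $A_i$ and the value $m$ has the law of $A_{3-i}$.
In both, $\zeta$ is an independent copy of $\xi$ plus an independent uniform element of $\{-10,10\}$.

Let $H$ be the distribution function of $A_1+A_2$.
The sign of $\zeta$ decides which valuation is larger, so in both instances
\[
\Pb[V<p]=H(p),\quad \Pb[W<p]=\tfrac{H(p-10)+H(p+10)}2,\quad \Pb[V\vee W<p]=\tfrac{H(p)+H(p-10)}2 .
\]
The feedback, and hence the sequence of posted prices, has the same law in the two instances.

By \eqref{e:split}, the expected gain in instance $i$ is $\E[S_\zeta(p-m)]+u_i(p)$, where $u_i(p)\ceq-\E[A_i\I\{A_1+A_2\le p\}]$.
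The first term is at most $5$, with equality for $|p|\le6$.
The function $u_i$ is nonnegative and vanishes outside $[-2,3]$.
So the best gain is $5+\max u_i$.
The sum $u_1+u_2=S_{A_1+A_2}$ is maximal at $0$.
On the other hand, $u_1'(0)=-\int_{-1}^1x(2+x)/9\dif x=-2/27$, so $\e\ceq\max u_1-u_1(0)>0$.
For every price, the sum of its instantaneous regrets in the two instances is at least $\max u_1+\max u_2-u_1(0)-u_2(0)\ge\e$.
After rescaling, one of the two regrets is at least $\e T/200$.
\end{proof}

Next, suppose that the first trader can only sell and the second can only buy.
The feedback is unchanged, and the gain becomes $(w-v)\I\{v\le p\le w\}$.
Lemma~\ref{l:structure} no longer holds, and neither does the conclusion of Theorem~\ref{t:main}.

\begin{theorem}\label{t:roles}
There is a numerical constant $L$ with the following property.
For every $\theta\in(0,1)$ and all sufficiently large $T$, there are noise laws with densities bounded by $L$ for which every algorithm for the fixed-role problem, even one that knows these laws, has regret at least $T^{1-\theta}$ against constant prices on some instance with a constant context, unbiased traders, and i.i.d.\ inherent values.
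\end{theorem}

With fixed roles, the expected gain can contain a frequency that is absent from all four feedback probabilities.
The proof is in Appendix~\ref{s:proof-roles}.

\section{Conclusions}

A broker who knows how traders scatter around an asset's value can compete with the best policy in a finite or affine class, using one price and two bits, without any model of that value.
A broker with a linear model of the value can do so without knowing the noise.
Both statements assume bounded densities and allow unknown linear biases.
Together they answer, for such biases, the question on systematic deviations raised in \cite{source}.
We have not considered strategic deviations.

Several points remain open.
Our algorithms enumerate the policies, so their running time on $\aff$ is exponential in $d$.
We do not know whether the exponent $9/11$ in Corollary~\ref{c:reference} is optimal, or whether Theorem~\ref{t:bias} is tight for $\Delta\gg1/L$.
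Theorem~\ref{t:unknown} gives the two traders different noise laws, and we do not know whether arbitrary values can be handled when they share one unknown law.

\begin{thebibliography}{99}\small
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{averkamp} R.~Averkamp and C.~Houdr\'e. Stein estimation for infinitely divisible laws. \emph{ESAIM Probab. Stat.}, 2006. arXiv:math/0412345.
\bibitem{source} F.~Bachoc, T.~Cesari, and R.~Colomboni. A parametric contextual online learning theory of brokerage. \emph{ICML}, 2025. First on arXiv in July 2024.
\bibitem{nonparametric} F.~Bachoc, T.~Cesari, and R.~Colomboni. A tight regret analysis of non-parametric repeated contextual brokerage. arXiv:2503.02646, 2025.
\bibitem{gbb} M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. No-regret learning in bilateral trade via global budget balance. \emph{STOC}, 2024.
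\bibitem{bolic} N.~Boli\'c, T.~Cesari, and R.~Colomboni. An online learning theory of brokerage. \emph{AAMAS}, 2024.
\bibitem{mor} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. Bilateral trade: A regret minimization perspective. \emph{Math. Oper. Res.}, 2024.
\bibitem{smoothed} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. Repeated bilateral trade against a smoothed adversary. \emph{COLT}, 2023. arXiv:2302.10805.
\bibitem{plg} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{coccia} E.~Coccia, M.~Bernasconi, and A.~Celli. Nonparametric contextual online bilateral trade. arXiv:2602.12904, 2026.
\bibitem{cohen} M.~Cohen, I.~Lobel, and R.~Paes Leme. Feature-based dynamic pricing. \emph{Management Science}, 2020.
\bibitem{cosson} R.~Cosson, F.~Fusco, A.~Gupta, S.~Leonardi, R.~Paes Leme, and M.~Russo. Contextual online bilateral trade. arXiv:2602.12903, 2026.
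\bibitem{erdos} P.~Erd\H{o}s and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.}, 1941.
\bibitem{gaucher} S.~Gaucher, M.~Bernasconi, M.~Castiglioni, A.~Celli, and V.~Perchet. Feature-based online bilateral trade. \emph{ICLR}, 2025.
\bibitem{javanmard} A.~Javanmard and H.~Nazerzadeh. Dynamic pricing in high-dimensions. \emph{JMLR}, 2019.
\bibitem{smoothing} A.~Krishnamurthy, J.~Langford, A.~Slivkins, and C.~Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. \emph{JMLR}, 2020.
\bibitem{bandits} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{perturbed} A.~Lunghi, M.~Castiglioni, and A.~Marchesi. Regret minimization in bilateral trade with perturbed markets. arXiv:2605.10475, 2026.
\bibitem{raphan} M.~Raphan and E.~Simoncelli. Least squares estimation without priors or supervision. \emph{Neural Computation}, 2011.
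\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 1981.
\bibitem{harmonic} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{zhao} H.~Zhao. Bilateral trade under heavy-tailed valuations: Minimax regret without a variance bound. arXiv:2603.06851, 2026.
\end{thebibliography}

\appendix

\section{Missing Proofs of Structural and Technical Results (Section~\ref{s:structural})}

\subsection{Proof of Lemma~\ref{l:kernel}}\label{s:proof-kernel}

\paragraph{Zeros of entire functions.}
Let $\Phi$ be entire, with $\Phi(0)\ne0$ and $|\Phi(z)|\le Me^{\sigma|z|}$.
Let $z_1,z_2,\dots$ be some of its zeros, ordered by modulus and repeated at most according to multiplicity.
Jensen's formula gives $|\Phi(0)|(r/|z_j|)^j\le Me^{\sigma r}$ for all $r>0$.
Taking $r=j/\sigma$, we get $(|\Phi(0)|/M)^{1/j}\le e\sigma|z_j|/j$.
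Since $|\Phi(0)|/M\le1$, it follows that
\begin{equation}\label{e:jensen}
\frac{|\Phi(0)|}{|z_j|}\le\frac{e\sigma M}j .
\end{equation}

\paragraph{A pointwise bound.}
Let $\nu$ be the law of $\xi$, let $x\nu$ denote the signed measure $x\dif\nu(x)$, and let $A(z)\ceq\int e^{-izx}\dif\nu(x)$.
Then $A(0)=1$, $A'(0)=0$, and $|A(z)|\le e^{|z|}$.
List all the zeros $z_j$ of $A$ by modulus, with multiplicity.
By \eqref{e:jensen}, $|z_j|\ge j/e$.
Hadamard's factorization theorem gives
\[
\frac{A'(z)}{A(z)}=\sum_j\Bigl(\frac1{z-z_j}+\frac1{z_j}\Bigr).
\]
Take a real $u\in C_c^\infty((-1,1))$ with $u\ne0$, and let $R\ceq A\hat u$.
This is the Fourier transform of $\nu*u$, which is supported in $[-2,2]$.
By Plancherel's theorem, $\|R^{(j)}\|_2\le2^j\|R\|_2$ on the real line.
So the function $R^*(\omega)\ceq\sup_{j\ge0}4^{-j}|R^{(j)}(\omega)|$ satisfies $\|R^*\|_2^2\le\frac43\|R\|_2^2$.
The Taylor series of $R$ gives $|R(\omega+z)|\le R^*(\omega)e^{4|z|}$ for real $\omega$ and complex $z$.

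Fix a real $\omega$ with $R(\omega)\ne0$, which excludes only countably many points.
Let $n\ceq1+\lceil2e|\omega|\rceil$ and $H_n\ceq\sum_{j\le n}1/j$.
For $j>n$ we have $|z_j|\ge2|\omega|$, so
\[
\sum_{j>n}\Bigl|\frac1{\omega-z_j}+\frac1{z_j}\Bigr|\le\sum_{j>n}\frac{2|\omega|}{|z_j|^2}\le\frac{2e^2|\omega|}n\le e,
\qquad\text{and}\qquad\sum_{j\le n}\frac1{|z_j|}\le eH_n .
\]
The points $z_j-\omega$ with $j\le n$ are zeros of $R(\omega+\cdot)$.
After reordering them by modulus, \eqref{e:jensen} gives
\[
|R(\omega)|\sum_{j\le n}\frac1{|\omega-z_j|}\le4eH_nR^*(\omega).
\]
Since $A'\hat u=R\,A'/A$ and $|R|\le R^*$, we conclude that $|A'(\omega)\hat u(\omega)|\lesssim\ln(e+|\omega|)R^*(\omega)$.

\paragraph{Duality.}
The Fourier transform of $x\nu$ is $iA'$.
Fourier inversion and Cauchy--Schwarz give
\[
\bigl|((x\nu)*\chi_h*u)(0)\bigr|\lesssim\bigl\|\hat\chi(h\omega)\ln(e+|\omega|)\bigr\|_2\,\|R^*\|_2\lesssim K_h\|\nu*u\|_2 ,
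\]
where we changed variables and used $\ln(e+|\omega|/h)\le\ln(e+|\omega|)\ln(e/h)$.
Thus $\nu*u\mapsto-((x\nu)*\chi_h*u)(0)$ is a well-defined linear functional on a subspace of $L^2([-2,2])$, with norm $O(K_h)$.
By the Riesz representation theorem on the closure of this subspace, there is $k$ supported in $[-2,2]$, with $\|k\|_2\lesssim K_h$, such that $(k*\nu*u)(0)=-((x\nu)*\chi_h*u)(0)$ for all such $u$.
Hence $k*\nu=-(x\nu)*\chi_h$ almost everywhere on $(-1,1)$.
The two sides are the weak derivatives of the continuous functions $k*F$ and $S_\xi*\chi_h$.
So $S_\xi*\chi_h-k*F$ equals a constant $\kappa$ on $[-1,1]$, and $|\kappa|\le\|\chi\|_1+\|k\|_1\lesssim K_h$.\qed

\subsection{Proof of Lemma~\ref{l:regression}}\label{s:proof-regression}

Run the Vovk--Azoury--Warmuth forecaster on the exploration rounds.
Let $\hat y_t$ be the prediction that it would make on $c_t$ if $t$ were such a round.
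Let $b_t$ indicate exploration and let $y_t$ be the label.
Since $\|c_t\|_2^2\le d$ and $|y_t|\le1$, its regret bound \cite[Theorem~11.8]{plg} states that, on every realization,
\[
\sum_{t=1}^Tb_t\bigl((\hat y_t-y_t)^2-(c_t^\top\theta-y_t)^2\bigr)\le\|\theta\|_2^2+d\ln(1+T)\le4d+d\ln(1+T).
\]
The $t$-th summand has expectation $\gamma\,\E[(\hat y_t-c_t^\top\theta)^2]$.\qed

\section{Missing Upper Bound Proofs}

\subsection{Proof of Theorem~\ref{t:bias}}\label{s:proof-bias}

Let $\err_t\ceq|\hat v_t-v_t|+|\hat w_t-w_t|$.
Projection onto a convex set containing $(v_t,w_t)$ does not increase the Euclidean error, so $\sum_t\E[\err_t^2]\lesssim(d\ln T)/\gamma$.

\paragraph{Restricting to the grid.}
Fix $t$.
Since $v_t\vee w_t\le x_J+\err_t$, formula \eqref{e:derivative} gives $r_t'(x)\le2L(x_J+\err_t-x)^+$.
Moving a price $p>x_J$ to $x_J$ therefore loses at most $L\,\err_t^2$.
The same holds for moving $p<x_0$ to $x_0$.
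On $[x_0,x_J]$ we have $|r_t'|\le2L(\Delta+\err_t)$.
Hence
\begin{equation}\label{e:round}
r_t(\pi(c_t))-r_t(x_{j_t(\pi)})\le L\,\err_t^2+2L(\Delta+\err_t)\Delta/J\lesssim L\,\err_t^2+L\Delta\,\err_t+\gamma .
\end{equation}

\paragraph{Learning on the grid.}
If $L\Delta\le\gamma$, the gains of any two grid points differ by $O(\gamma+L\Delta\,\err_t)$, and there is nothing to learn.
Suppose that $L\Delta>\gamma$.
Given the past, $\hat r_t(j)$ has mean
\[
(\hat w_t-x_j)F_{V_t}(x_j)+(\hat v_t-x_j)F_{W_t}(x_j)-2\Delta+\ell_t\sum_{i<j}(F_{V_t}+F_{W_t})(x_i).
\]
Integrating \eqref{e:derivative} by parts gives
\[
r_t(x_j)=(w_t-x_j)F_{V_t}(x_j)+(v_t-x_j)F_{W_t}(x_j)+\int_0^{x_j}(F_{V_t}+F_{W_t})(x)\dif x .
\]
Each distribution function is monotone and varies by at most $L\Delta$ on $[x_0,x_J]$.
So the difference between the last two displays varies with $j$ by at most $L\Delta\,\err_t+2L\Delta^2/J\le L\Delta\,\err_t+2\gamma$.

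The first term in the numerator of $\hat r_t(j)$ lies in $[-4\Delta,0]$, and the second in $[0,2\Delta/J]$.
Thus $\eta\hat r_t(j)\le4\eta\Delta/\gamma\le1$.
Using $Q_t(j)\ge\frac12\sum_{\pi:j_t(\pi)=j}q_t(\pi)$ for the first term and $Q_t(i)\ge\gamma/(J+1)$ for the second, we get
\[
\eta\,\E\Bigl[\sum_\pi q_t(\pi)\hat r_t(j_t(\pi))^2\Bigr]\le\eta\bigl(32\Delta^2(J+1)+8\Delta^2/\gamma\bigr)\lesssim\gamma .
\]
We may therefore apply \eqref{e:hedge} to $g_t(\pi)=\hat r_t(j_t(\pi))$.

\paragraph{Conclusion.}
Add \eqref{e:round} and the cost $2\gamma T$ of not following $q_t$.
In both cases,
\begin{align*}
R_T(\Pi)&\lesssim\gamma T+\frac{Ld\ln T}\gamma+L\Delta\sqrt{\frac{Td\ln T}\gamma}+\frac{L\Delta^2\ln N}{\gamma^2}\\
&\lesssim\gamma T+\frac{Ld\ln T}\gamma+\frac{(L\Delta)^2(\ln N+d\ln T)}{\gamma^2}.
\end{align*}
Choose $\gamma\ceq\sqrt{Ld\ln T/T}+\bigl((L\Delta)^2(\ln N+d\ln T)/T\bigr)^{1/3}$.
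If this exceeds $1/4$, take $\gamma\ceq1/4$ and use $R_T(\Pi)\le T$.\qed

\section{Missing Lower Bound Proofs}

Each of the three proofs builds two \emph{markets}, labeled $+$ and $-$, that is, two laws from which $(V_t,W_t)$ is drawn i.i.d.
Let $r_\pm$ be their expected gains, and let $\gap_\pm(p)\ceq\max r_\pm-r_\pm(p)$.
Let $\KL(p)$ be the Kullback--Leibler divergence of the law of the two bits at price $p$ in market $+$ from that in market $-$.

\begin{lemma}\label{l:twopoint}
Suppose that $n\in\mathbb N$ and $\e,C_0>0$ are such that, for every price $p$,
\[
\gap_+(p)+\gap_-(p)\ge\e\qquad\text{and}\qquad\KL(p)\le\frac{C_0}n\Bigl(1+\frac{\gap_+(p)}\e\Bigr).
\]
\begin{enumerate}
\item The $n$-round regrets $R_\pm$ of any algorithm against constant prices satisfy $R_++R_-\ge\frac12e^{-2C_0}n\e$.
\item Let $n=\lfloor T/d\rfloor$, split $[T]$ into $d$ consecutive blocks of length at least $n$, and let the context in block $i$ be the $i$-th basis vector.
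For any algorithm, some assignment of markets to blocks gives $R_T(\aff)\ge\frac18e^{-2C_0}T\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $R_+\ge n\e$, the first claim holds.
Otherwise, by the chain rule, the laws $\Pb_+,\Pb_-$ of the history have divergence at most $2C_0$.
The Bretagnolle--Huber inequality \cite[Theorem~14.2]{bandits} gives $\int\dif\Pb_+\wedge\dif\Pb_-\ge\frac12e^{-2C_0}$.
On every history the two cumulative gaps are nonnegative and sum to at least $n\e$, so the first claim follows.

For the second, note that an affine policy can post a best price in every block.
Assign the markets by independent fair coins.
Apply the first claim to each block, treating the earlier blocks as internal randomness, and use $dn\ge T/2$.
\end{proof}

The hypotheses of the lemma are unchanged by rescaling prices, valuations, and $\e$ together.
In Appendices~\ref{s:proof-main-lower} and~\ref{s:proof-roles} we work on $[-50,50]$ and apply $x\mapsto\frac12+\frac x{100}$ at the end.
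This changes the gains and the smoothness bounds by constant factors.
Both proofs have a large parameter $\lambda$.
We call a quantity \emph{negligible} if, for each $j$, it is at most $C_j\lambda^{-j}$ in absolute value, with $C_j$ depending only on $j$ and $s$.

\subsection{Proof of Theorem~\ref{t:main-lower}}\label{s:proof-main-lower}

For a function or measure $u$, let $\check u$ be its reflection about $0$, and let $xu$ be its product with the identity function.
For a function $u$, let $u_\ell\ceq\ell^{-1}u(\cdot/\ell)$.

\paragraph{The oscillation.}
Fix two even $C^\infty$ probability densities $\varrho$ and $\tau$.
The density $\varrho$ is supported in $[-2,2]$ and positive on $(-2,2)$.
The density $\tau$ is supported in $[-4,4]$, constant on $[-3,3]$, and nonincreasing on $[0,\infty)$.
Fix a nonzero real $b\in C_c^\infty((1,2))$.
For $\lambda\ge1$, let
\[
q(x)\ceq b(x)\cos(\lambda x^2),\qquad a\ceq\lambda^{-2}q''=-4x^2b(x)\cos(\lambda x^2)+O(1/\lambda).
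\]
We scale $b$ so that $|a|\le\varrho\wedge\tau$ for all $\lambda\ge1$.
For large $\lambda$, the following hold.
\begin{enumerate}
\item[(i)] $\int a=0$, $\int a^2\gtrsim1$, $\|a^{(j)}\|_\infty\lesssim\lambda^j$ for $j\le s+1$, and $|\int_{-\infty}^ya|\lesssim1/\lambda$ for all $y$.
\item[(ii)] For $u\in\{\varrho,x\varrho,\tau\}$, the $L^1$ norms of $a*u$ and $(xa)*u$ are negligible. The same holds with $\check a$ in place of $a$.
\item[(iii)] $I(y)\ceq\int_{-\infty}^ya*a$ is supported in $[2,4]$, and $\|I\|_\infty\lesssim\lambda^{-3/2}$.
\end{enumerate}
Property (i) follows from the definition.
Property (ii) follows by repeated integration by parts, since $x^2$ has no critical point in $[1,2]$.

For (iii), we have $I=\lambda^{-4}q'*q''$, which gives the support.
Thus $\lambda I(y)$ is a sum of four integrals of the form $\int B(x)e^{i\lambda(\pm x^2\pm(y-x)^2)}\dif x$.
Each amplitude $B$ is supported in $(1,2)$ and bounded in $C^1$, uniformly in $\lambda$ and $y$.
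With opposite signs, the phase is linear with slope $\pm2y$ and $y\ge2$, so the integral is $O(1/\lambda)$.
With equal signs, the phase has second derivative $\pm4$, and van der Corput's lemma \cite[Chapter~VIII, \S1.2]{harmonic} bounds the integral by a constant times $\lambda^{-1/2}(\|B\|_\infty+\|B'\|_1)$.

\paragraph{The markets.}
For an odd prime $M$, the integers $2Mj+(j^2\bmod M)$ with $0\le j<M$ have distinct pairwise sums, up to the order of the summands \cite{erdos}.
Let $\ell\ceq1/(40M^2)$ and
\[
\mathcal Z\ceq\bigl\{1+20\ell\bigl(1+2Mj+(j^2\bmod M)\bigr):0\le j<M\bigr\}\subset(1,2)\cap20\ell\,\mathbb Z .
\]
Let $\sigma$ be the uniform law on $\mathcal Z$, and let $\bar\sigma\ceq(\sigma+\check\sigma)/2$.
The atoms of $\sigma*\sigma$ have mass at most $2/M^2$.
Define
\[
f_0\ceq\bar\sigma*\varrho_\ell,\qquad\psi_{\mathrm e}\ceq\tfrac12(\sigma*a_\ell+\check\sigma*\check a_\ell),\qquad\psi\ceq\tfrac12(\sigma*a_\ell-\check\sigma*\check a_\ell).
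\]
These functions and $\bar\sigma*\tau_\ell$ are supported in $\{1<|x|<2\}$.
In both markets, $\xi$ has density $f\ceq f_0+\lambda^{-s}\psi_{\mathrm e}$, and $\zeta$ has density $\frac12f_0(\cdot+10)+\frac12f_0(\cdot-10)$.
With $\mathcal U$ the uniform law on $[-30,30]$, the inherent value has law
\[
\mu_\pm\ceq\tfrac13\bigl(\delta_0+\mathcal U+\bar\sigma*\tau_\ell\pm\psi\bigr).
\]
These are probability laws because $|a|\le\varrho\wedge\tau$ and $\int a=0$.
The noise densities are even, and their derivatives of order at most $s$ are $O(M^{-1}\ell^{-s-1})=O(M^{2s+1})$.
If $L_s$ is large, Bertrand's postulate gives an odd prime $M\asymp L^{1/(2s+1)}$, with $M\le L$, for which the rescaled noise is $(s,L)$-smooth.

Let $n\ceq\lfloor T/d\rfloor\ge L^6/2$, and define $\lambda$ by
\[
n=M^5\lambda^{3s+4}.
\]
Then $\lambda^{3s+4}\ge n^{1/6}/2$.
So $\lambda$ is large when $L_s$ is, and negligible quantities are $o(1/n)$.
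Note also that $M^{-1}\lambda^{-s-1}\ge1/n$.

\paragraph{The gains.}
By \eqref{e:split}, $r_\pm=(S_\xi+S_\zeta)*\mu_\pm=r_0\pm\Lambda/3$, where $\Lambda\ceq(S_\xi+S_\zeta)*\psi$ and
\[
3r_0=S_\xi+S_\zeta+(S_\xi+S_\zeta)*\mathcal U+S_\zeta*\bar\sigma*\tau_\ell+S_\xi*\bar\sigma*\tau_\ell .
\]
The function $S_\xi$ takes its maximum $\E|\xi|/2\ge1/2$ on all of $[-1,1]$ and vanishes for $|p|\ge2$.
The function $S_\zeta$ takes its maximum $5$ on all of $[-8,8]$ and vanishes for $|p|\ge12$.
Hence each of the first four terms is maximal on all of $[-1,1]$.

The fifth term has derivative $-(xf)*\bar\sigma*\tau_\ell$.
We use the rule $x(u_1*u_2)=(xu_1)*u_2+u_1*(xu_2)$.
Together with (ii), it shows that replacing $f$ by $f_0$ changes this derivative negligibly in $L^1$.
It also gives $(x\bar\sigma)*\bar\sigma=\frac x2(\bar\sigma*\bar\sigma)$.
So, for $p=z+\ell y$ with $z\in20\ell\,\mathbb Z$ and $|y|\le10$,
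\[
\bigl((xf_0)*\bar\sigma*\tau_\ell\bigr)(p)=\frac{(\bar\sigma*\bar\sigma)(\{z\})}\ell\int\Bigl(\frac z2+\ell x\Bigr)\varrho(x)\tau(y-x)\dif x .
\]
This is zero or has the sign of $p$.
For $z\ne0$, the reason is that $|z|/2>2\ell$.
For $z=0$, the reason is that $\varrho$ and $\tau$ are even and $\tau(y-x)\ge\tau(y+x)$ for $x,y\ge0$.
It vanishes for $|p|\le\ell$, because $\tau$ is constant on $[-3,3]$.
Therefore, up to a negligible error,
\begin{equation}\label{e:flat}
r_0(p')-r_0(p)\ge\tfrac16\,\I\{|p|\ge2\}\qquad\text{for all $p$ and all $|p'|\le\ell$.}
\end{equation}
By (i) the primitive of $\psi$ is $O(1/\lambda)$, and $S_\xi+S_\zeta$ has total variation $O(1)$.
So $\|\Lambda\|_\infty\lesssim1/\lambda$, and $\gap_+(p)\ge1/7$ for $|p|\ge2$.

On $[-1,1]$ we have $S_\zeta*\psi=0$, and hence $\Lambda'=-(xf_0)*\psi-\lambda^{-s}(x\psi_{\mathrm e})*\psi$.
The first term is negligible in $L^1$ by (ii).
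For $|y|\le1$, only the pairs of bumps at opposite points $z,-z$ contribute to the second, and
\[
-\bigl((x\psi_{\mathrm e})*\psi\bigr)(\ell y)=\frac1{4M^2\ell}\sum_{z\in\mathcal Z}\int(z+\ell x)\,a(x)\bigl(a(x-y)+a(x+y)\bigr)\dif x .
\]
Each integral is at least $2\int a^2-O(\lambda|y|)$.
So the display is $\gtrsim1/(M\ell)$ for $|y|\le c/\lambda$, where $c>0$ is a small constant.
With $p_\pm\ceq\pm c\ell/\lambda$, we get $\Lambda(p_+)-\Lambda(p_-)\gtrsim M^{-1}\lambda^{-s-1}$.
By \eqref{e:flat}, there is $\e\asymp M^{-1}\lambda^{-s-1}$ such that, for all $p$,
\[
\gap_+(p)+\gap_-(p)\ge r_+(p_+)+r_-(p_-)-2r_0(p)\ge\e .
\]

\paragraph{The feedback.}
Let $F$ and $G$ be the distribution functions of $\xi$ and $\zeta$, and let $F_0$ be that of $f_0$.
The position of the supports gives
\[
G=\tfrac12F_0(\cdot+10)+\tfrac12F_0(\cdot-10),\qquad FG=\tfrac12F+\tfrac12F_0(\cdot-10).
\]
Each of the four feedback probabilities therefore differs between the markets by a bounded linear combination of $(F*\psi)(p)$ and $(F_0*\psi)(p\pm10)$.
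By (ii), $\|F_0*\psi\|_\infty\le\|f_0*\psi\|_1$ is negligible.
The remainder $(F-F_0)*\psi$ is $\lambda^{-s}$ times the primitive of
\[
\psi_{\mathrm e}*\psi=\tfrac14\bigl(\sigma*\sigma*(a*a)_\ell-\check\sigma*\check\sigma*(\check a*\check a)_\ell\bigr),
\]
in which the two mixed terms have canceled.
The primitive of $\sigma*\sigma*(a*a)_\ell$ is $\sum_z(\sigma*\sigma)(\{z\})\,I((p-z)/\ell)$.
By (iii), at most one term of this sum is nonzero, and none is when $p\le2$.
The reflected part is symmetric.
Hence, up to a negligible error, the feedback probabilities differ by $O(M^{-2}\lambda^{-s-3/2})\,\I\{|p|\ge2\}$.

For $|p|>14$ they do not differ at all, because $\int\psi=0$.
For $|p|\le14$, the component $\mathcal U$ gives probability $1/30$ to each of the events $p-m\in[2,8]$ and $p-m\in[-8,-2]$.
On these events the first bit is $1$ and $0$ respectively, and the second bit is a fair coin.
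So all four outcomes have probability at least $1/60$ in both markets.
Bounding $\KL$ by the $\chi^2$ divergence,
\[
\KL(p)\lesssim M^{-4}\lambda^{-2s-3}\,\I\{|p|\ge2\}+\frac1n\lesssim\frac1n\Bigl(1+\frac{\gap_+(p)}\e\Bigr).
\]

\paragraph{Conclusion.}
The two markets share their noise laws, so every assignment of markets to blocks satisfies Assumption~\ref{a:noise}.
Lemma~\ref{l:twopoint} gives
\[
R_T(\aff)\gtrsim T\e\asymp T\bigl(M^{2s+1}n^{-s-1}\bigr)^{\frac1{3s+4}}\asymp\bigl(L\,d^{s+1}T^{2s+3}\bigr)^{\frac1{3s+4}} .
\]
By averaging, the same bound holds for some realization of the inherent values.\qed

\subsection{Proof of Theorem~\ref{t:bias-lower}}\label{s:proof-bias-lower}

We translate valuations to $[-\frac12,\frac12]$.
Let $\ell\ceq1/(100L)$.
Replacing $\Delta$ by $\Delta/100$, we may assume that $\Delta\le\ell$.
Let $n\ceq\lfloor T/d\rfloor$ and $\delta\ceq(Ln)^{-1/4}\wedge(L\Delta n)^{-1/3}$.
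If $C$ is large, then $\Delta/2+\delta\le\ell$.

Let $\tau(x)\ceq[\frac12+x/\Delta]_0^1$, read as $\I\{x>0\}$ when $\Delta=0$.
Let $u$ equal $-1$ on $[-\frac12,-\frac5{12})$, $1$ on $[-\frac5{12},-\frac13]$, and $0$ elsewhere.
Then $\int u=0$ and $\int xu(x)\dif x=1/144$.
Define
\begin{align*}
f_V(x)&\ceq L\tau(x)\,\I\{|x|\le\ell\}+1.485\,\I\{\tfrac16\le|x|\le\tfrac12\}+\vartheta_Vu(x),\\
f_W(x)&\ceq L(1-\tau(x))\,\I\{|x|\le\ell\}+1.485\,\I\{\tfrac16\le|x|\le\tfrac12\}+\vartheta_Wu(x).
\end{align*}
Both integrate to $0.01+0.99=1$.
In market $\pm$, choose $\vartheta_V,\vartheta_W$ so that the means are $v=-\Delta/2\pm\delta$ and $w=\Delta/2\pm\delta$.
Then $|\vartheta_V|,|\vartheta_W|\le144\cdot1.01\,\ell\le0.485$.
So both functions are densities bounded by $L$, and they lie in $[1,2]$ on $\{\frac16\le|x|\le\frac12\}$.
Every assignment of markets to blocks satisfies Assumption~\ref{a:linear}, with $\phi_i=\frac12\pm\delta$ and $\beta_i=-\alpha_i=\Delta/2$.

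By \eqref{e:derivative}, for $|x|\le\ell$,
\[
r_\pm'(x)=\pm L\delta-L\operatorname{sign}(x)\,(|x|-\Delta/2)^+ .
\]
Also $r_\pm'\ge0$ to the left of $-\ell$, and $r_\pm'\le0$ to the right of $\ell$.
Thus $r_+$ is nondecreasing up to $\Delta/2+\delta$, and every $p\le0$ satisfies
\[
\gap_+(p)\ge r_+(\Delta/2+\delta)-r_+(0)=L\delta(\Delta+\delta)/2\eqqcolon\e .
\]
Likewise, $\gap_-(p)\ge\e$ for $p\ge0$.
The choice of $\delta$ gives $\frac12\le n\e\delta^2\le1$.

For $p>-\frac13$, the two markets give the same feedback.
Let $p\le-\frac13$.
In each market the two bits are independent, and each equals $1$ with a probability between $p+\frac12$ and $\frac13$.
This probability differs between the markets by at most $288\,\delta\,(p+\frac12)$.
Hence $\KL(p)\lesssim\delta^2\le1/(n\e)$.
For the same $p$, $\gap_+(p)\ge\int_{-1/3}^{-1/6}r_+'\ge\frac13(\frac16-\ell)\ge\frac1{20}$.
So Lemma~\ref{l:twopoint} applies with a numerical $C_0$, and
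\[
R_T(\aff)\gtrsim T\e\ge\frac d{2\delta^2}\gtrsim\sqrt{LdT}+d^{1/3}(L\Delta T)^{2/3} .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{t:roles}}\label{s:proof-roles}

Let $F_0$ be the distribution function of an even $C^\infty$ density that is supported in $[-1,1]$ and positive on $(-1,1)$.
Fix a small nonzero real $b\in C_c^\infty((-1,1))$.
Let $\lambda\ceq T^{\theta/4}$, and set
\[
A\ceq\lambda^{-2}b(x)\cos\lambda x,\qquad B\ceq\lambda^{-2}b(x)\cos2\lambda x,\qquad F\ceq F_0+A'+B',\qquad G\ceq F_0+A'-B'.
\]
If $b$ is small enough, then for all $\lambda\ge1$ the functions $F$ and $G$ are distribution functions of zero-mean laws with uniformly bounded densities.
They are the laws of the seller's noise $\xi$ and the buyer's noise $\zeta$.

Call a function \emph{tame} if it has the form $\sum_{|j|\in\{0,1,2,4\}}B_j(x)e^{ij\lambda x}$, where each $B_j$ and each of its derivatives is bounded uniformly in $\lambda$.
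The functions $F$, $G$, and $FG=F_0^2+2F_0A'+(A')^2-(B')^2$ are tame.

Given the inherent value $m$, the expected gain at price $p$ is $\Gamma(p-m)$, where
\[
\Gamma(x)=F(x)\int_x^\infty(1-G)+\bigl(1-G(x)\bigr)\int_{-\infty}^xF .
\]
This function is nonnegative and supported in $[-1,1]$.
Its terms of degree $0$ and $1$ in $(A,B)$ are tame.
Its term of degree $2$ is
\[
(A'+B')(A-B)-(A'-B')(A+B)=2(AB'-A'B)=-\lambda^{-3}b^2\,(\sin3\lambda x+3\sin\lambda x).
\]
So $\Gamma+\lambda^{-3}b^2\sin3\lambda x$ is tame.

Let $b_1$ be an even $C^\infty$ function with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.
Put $\psi(x)\ceq\frac12b_1(x)\sin3\lambda x$.
In market $\pm$, the inherent value has density $\frac1{20}(\I_{[-10,10]}\pm\psi)$.
By repeated integration by parts, the convolution of $\psi$ with a tame function is negligible, uniformly in $p$.

We have $r_\pm=r_0\pm\frac1{20}\Gamma*\psi$, where $r_0\ceq\frac1{20}\Gamma*\I_{[-10,10]}$ is maximal on all of $[-9,9]$.
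For $|p|\le1$, up to negligible errors,
\[
(\Gamma*\psi)(p)=-\frac1{2\lambda^3}\int b(x)^2\sin(3\lambda x)\sin\bigl(3\lambda(p-x)\bigr)\dif x=\frac{\|b\|_2^2}{4\lambda^3}\cos3\lambda p .
\]
Hence, for large $T$ and all $p$,
\[
\gap_+(p)+\gap_-(p)\ge r_+(0)+r_-\bigl(\tfrac\pi{3\lambda}\bigr)-2r_0(p)\gtrsim\lambda^{-3}.
\]

The feedback probabilities in the two markets differ by linear combinations of $F*\psi$, $G*\psi$, and $(FG)*\psi$.
These are negligible, and they vanish for $|p|>4$.
For $|p|\le4$, the inherent value has density at least $1/40$ on $[p-1,p+1]$.
Since $F$ and $G$ converge uniformly to $F_0$, all four outcomes then have probability bounded below.
Thus $\KL(p)\le1/T$ for all $p$ once $T$ is large.
The first claim of Lemma~\ref{l:twopoint}, with $n=T$, gives regret $\gtrsim T\lambda^{-3}=T^{1-3\theta/4}$ in one of the markets.
This exceeds $T^{1-\theta}$ for large $T$.\qed

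\end{document}
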